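# When Two-Stage Least Squares Is Universally Dominated in the Normal Instrumental Variable Model

Claude

*Autonomous unpublished manuscript*

*Working paper, January 2027*

**Abstract.** I ask when a single estimator improves on two-stage least squares (2SLS) for all bowl-shaped loss functions at once. The setting is the Normal instrumental variable model with one endogenous regressor and a known reduced-form covariance matrix of the kind produced by independent heteroscedastic observations. With at least four instruments, such an estimator exists if and only if the first-stage block of the covariance matrix fails to commute with one of the other two blocks. This holds for almost every covariance matrix. In that case I construct a randomized estimator that is strictly more likely than 2SLS to fall in every bounded interval around the true coefficient, for every non-zero first stage. For almost every covariance matrix, the same construction also improves on two-step GMM and LIML. Under homoscedasticity with at least two instruments, 2SLS can be improved for all symmetric bowl-shaped losses once any positive lower bound on instrument strength is imposed, but not without one.

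## Introduction

Finite-sample comparisons of instrumental variable estimators usually depend on a chosen criterion. Spiess (2017) improves on 2SLS in bias by shrinking the first stage. He poses the decision problem for general losses that depend on the estimation error, and notes that the justification of LIML in Chamberlain (2007) needs a non-standard loss. This raises the question whether 2SLS can be improved without committing to a loss.

I answer this question for the Normal model with known covariance, independent heteroscedastic observations, one endogenous regressor, and at least four instruments. Unless the covariance blocks satisfy a commutation condition, one estimator is more concentrated than 2SLS on both sides of the truth, at every parameter value. It has weakly smaller risk under every bowl-shaped loss, and strictly smaller mean squared error and mean absolute error. If the condition holds, no estimator is more concentrated in this sense.

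The closest earlier results are due to Andrews and Mikusheva. Their 2022 paper shows, non-constructively, that GMM is inadmissible for a given bounded and uniformly convex loss when identification strength is bounded above. Their 2026 paper constructs estimators that dominate 2SLS in squared error with at least three instruments of unrestricted strength. Here one estimator serves all bowl-shaped losses, including bounded and asymmetric ones, with no restriction on strength. Comparisons of this kind go back to Hwang (1985) and Brown and Hwang (1989) for location and linear models. For simultaneous equations, Takeuchi and Morimune (1985) compare estimators through asymptotic expansions, whereas the results below are exact.

The main tool is a local condition on the second derivatives of an estimator. If the condition fails at a single point, the estimator is dominated for all bowl-shaped losses together. The condition is akin to the symmetry and gradient requirements for admissible estimators of a Normal mean under quadratic loss (Cohen, 1966; Brown, 1971).

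Section 1 describes the model. Section 2 proves the local criterion, and Section 3 applies it to 2SLS and other estimators. Section 4 treats the homoscedastic case.

## 1. Canonical Model Setup

Partial out the controls and choose an orthonormal basis for the span of the $\ell$ instruments. Let $X,Y\in\mathbb R^\ell$ be the coordinates of the endogenous regressor and the outcome in this basis. These are $X_z^*,Y_z^*$ in Spiess (2017). I assume that

$$
\begin{pmatrix}X\\Y\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\mu\\\beta\mu\end{pmatrix},\Sigma\right),
\qquad
\Sigma=\begin{pmatrix}V&C\\C'&D\end{pmatrix},
\tag{1}
$$

where $\beta\in\mathbb R$ and $\mu\neq0$ are unknown, and $\Sigma$ is known and positive definite. The 2SLS estimator is $\hat\beta=X'Y/X'X$.

For independent observations, each block of $\Sigma$ is a weighted sum of the matrices $q_iq_i'$, where $q_i'$ are the rows of the basis. In that case $C$ is symmetric. Homoscedasticity gives $\Sigma=\Omega\otimes\mathbb I_\ell$ for a $2\times2$ matrix $\Omega$. Model (1) is also the usual weak-instrument limit for non-Normal errors with estimated covariance (Staiger and Stock, 1997; Andrews and Armstrong, 2017).

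An estimator is a real-valued measurable function of $(X,Y)$ and possibly of an independent random draw whose law does not depend on $(\beta,\mu)$. I say that $\delta^*$ **universally dominates** $\delta$ if

$$
\mathrm P_{\beta,\mu}(\delta^*\in I)\ \ge\ \mathrm P_{\beta,\mu}(\delta\in I)
\quad\text{for all }(\beta,\mu)\text{ and all intervals }I\ni\beta,
\tag{2}
$$

with strict inequality somewhere. Intervals may be unbounded. The notion in Hwang (1985) is weaker, as it uses only intervals centered at $\beta$.

A loss $L(\beta,a)\ge0$ is *bowl-shaped* if it is non-increasing in $a\le\beta$ and non-decreasing in $a\ge\beta$. Its non-empty sublevel sets are intervals containing $\beta$. Since $\mathrm E[L]=\int_0^\infty \mathrm P(L>t)\,dt$, condition (2) is equivalent to weakly smaller risk under every bowl-shaped loss.

I work in the coordinates $\zeta=(u',v')'=\Sigma^{-1}(X',Y')'$. The density of $\zeta$ is

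$$
c(\beta,\mu)\,e^{\mu'(u+\beta v)}f_0(\zeta),
\tag{3}
$$

where $c(\beta,\mu)>0$ and $f_0$ is the density at $\mu=0$. I write $\mathrm E_0$ for expectation under $f_0$. For a matrix-valued function $K$ and a scalar function $G$ of $\zeta$, define

$$
\mathcal JK=\sum_{i,j}\partial_{u_i}\partial_{v_j}K_{ij},
\qquad
\mathcal D_bG=\sum_i\partial_{u_i}(\partial_{v_i}-b\,\partial_{u_i})G .
$$

**Lemma 1 (Two Stein identities).** *Let $K$ and $G$ be twice continuously differentiable with compact support, and let $K'=-K$. Then*

$$
\int e^{\mu'(u+\beta v)}\,\mathcal JK\,d\zeta=0,
\qquad
\int e^{\mu'(u+\beta v)}\,\mathcal D_bG\,d\zeta=(\beta-b)\|\mu\|^2\int e^{\mu'(u+\beta v)}G\,d\zeta .
$$

*Proof.* Integrate by parts twice, as in Stein (1981), and use $\mu'K\mu=0$. ∎

The first identity expresses that likelihood ratios solve the ultrahyperbolic equations $\partial_{u_i}\partial_{v_j}=\partial_{u_j}\partial_{v_i}$ of John (1938).

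## 2. A Local Criterion for Universal Domination

Let $\delta$ be a non-randomized estimator that is a smooth function of $\zeta$ near $\zeta_0$. Write $\delta_u,\delta_v\in\mathbb R^\ell$ for its partial gradients and $\delta_{uv}$ for the matrix with entries $\partial_{u_i}\partial_{v_j}\delta$. Suppose that $\delta_u$ and $\delta_v$ are linearly independent, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of their span. I call

$$
T=\Pi(\delta_{uv}-\delta_{uv}')\Pi
$$

the *twist*, and say that $\delta$ is **twisted** at $\zeta_0$ if $T(\zeta_0)\ne0$. This requires $\ell\ge4$.

The twist can be computed from any equation for the level set. Indeed, let $q=f\cdot(\delta-b)$ with $f$ smooth and non-zero. On $\{\delta=b\}$ we have $\nabla q=f\nabla\delta$ and $q_{uv}=f\delta_{uv}+f_u\delta_v'+\delta_uf_v'$. Hence $q$ has the same projection $\Pi$ there, and its twist is $fT$.

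**Theorem 1 (Twisted estimators are universally dominated).** *Let $\delta$ be twisted at $\zeta_0$. Then there are a randomized estimator $\delta^*$ with $|\delta^*-\delta|\le1$ and a smooth, compactly supported function $G(\zeta,b)\ge0$ such that, for all $\beta,\mu,b$,*

$$
\mathrm P_{\beta,\mu}(\delta^*>b)-\mathrm P_{\beta,\mu}(\delta>b)
=(\beta-b)\,\|\mu\|^2\,c(\beta,\mu)\int e^{\mu'(u+\beta v)}G(\zeta,b)\,d\zeta .
\tag{4}
$$

*The integral is positive for all $b$ in a neighborhood of $\delta(\zeta_0)$. In particular, $\delta^*$ universally dominates $\delta$.*

As in the theory of monotone procedures (Brown, Cohen and Strawderman, 1976), the proof treats an estimator as a nested family of one-sided tests $\mathbf 1\{\delta>b\}$. By the second identity in Lemma 1, adding $\mathcal D_bG/f_0$ to such a test improves it on both sides of $b$. But a test that takes only the values zero and one leaves no room for this change. The twist creates room: it allows $\delta$ to be randomized without changing its distribution at any parameter value.

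*Proof.* Choose a closed ball of radius $r\le 1$ around $\zeta_0$ on a neighborhood of which $\delta$ is smooth and twisted. Let $\chi=r^2-\|\zeta-\zeta_0\|^2$. All bounds below are uniform on this ball, and all modifications vanish outside it.

*Step 1: an antisymmetric matrix field.* Let $(m_1,m_2)$ be the basis of $\operatorname{span}(\delta_u,\delta_v)$ dual to $(\delta_u,\delta_v)$. With $x\wedge y=xy'-yx'$ and a constant $\alpha>0$, set

$$
A=-T+\alpha\left(\Pi\chi_u\wedge m_2+m_1\wedge\Pi\chi_v\right),
\qquad
p=\|\Pi\chi_u\|^2+\|\Pi\chi_v\|^2 .
$$

Then $A\delta_v=\alpha\Pi\chi_u$ and $A'\delta_u=\alpha\Pi\chi_v$. Therefore

$$
\delta_u'A\delta_v=0,
\qquad
\chi_u'A\delta_v+\delta_u'A\chi_v=\alpha p,
\qquad
|\chi_u'A\chi_v|\le\text{const}\cdot p .
\tag{5}
$$

The last bound holds because every term of $\chi_u'A\chi_v$ contains two factors from $\{\Pi\chi_u,\Pi\chi_v\}$.

For twice continuously differentiable scalar functions $F$ and $g$, the product rule gives

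$$
\mathcal J\big(A\,F(g)\big)=(\mathcal JA)F(g)+(\mathcal Lg)F'(g)+(g_u'Ag_v)F''(g),
\tag{6}
$$

where

$$
\mathcal Lg=\operatorname{div}_u(Ag_v)+\operatorname{div}_v(A'g_u)-\operatorname{tr}(A'g_{uv}).
$$

At $\alpha=0$ we have $\mathcal L\delta=\operatorname{tr}(T'\delta_{uv})=\frac12\operatorname{tr}(T'T)>0$. Fix $\alpha>0$ so small that $\mathcal L\delta\ge c_0>0$ on the ball.

*Step 2: an unbiased estimator of zero with the right shape.* For $\eta\in(0,1)$ and $\epsilon>0$, apply (6) to $F(g)=g_+^4$ and

$$
g=\eta\chi-\sqrt{(\delta-b)^2+\epsilon^2}.
$$

The field $AF(g)$ satisfies the conditions of Lemma 1. The second derivative of the square root enters (6) only multiplied by $\delta_u'A\delta_v=0$. As $\epsilon\to0$, the right side of (6) therefore converges boundedly outside the null set $\{\delta=b\}$. By (5), its limit is

$$
\psi_b(\zeta)=-\sigma R_\sigma\big(\zeta,(\eta\chi-|\delta-b|)_+\big),
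\qquad
\sigma=\begin{cases}+1,&b<\delta,\\-1,&b\ge\delta,\end{cases}
$$

where

$$
R_\sigma(\zeta,g)=12\eta\,(\alpha p-\sigma\eta\,\chi_u'A\chi_v)\,g^2
+4(\mathcal L\delta-\sigma\eta\,\mathcal L\chi)\,g^3-\sigma(\mathcal JA)\,g^4 .
$$

Lemma 1 and dominated convergence yield

$$
\int e^{\mu'(u+\beta v)}\psi_b(\zeta)\,d\zeta=0\qquad\text{for all }\beta,\mu,b .
\tag{7}
$$

For small $\eta$, the coefficient of $g^2$ is non-negative by (5), and the coefficient of $g^3$ is at least $2c_0$. The coefficient of $g^4$ is bounded. I can thus fix $\eta$ such that $\partial_gR_\sigma\ge c_0g^2$ for $0\le g\le\eta$ and both signs $\sigma$.

It follows that $b\mapsto\psi_b(\zeta)$ is non-increasing on each of $(-\infty,\delta)$ and $[\delta,\infty)$, and vanishes for $|b-\delta|\ge\eta$. It is smooth, with $\partial_b\psi_b<0$, on the open set

$$
O=\{(\zeta,b):0<b-\delta(\zeta)<\eta\chi(\zeta)\}.
$$

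*Step 3: the estimator.* Since $\nabla\delta(\zeta_0)\ne0$ and $\chi(\zeta_0)>0$, the set $O$ contains a point $(\zeta_1,\delta(\zeta_0))$. Choose a smooth $G_1\ge0$ with compact support in $O$ that is positive at this point. Scale it so that $|\partial_b(\mathcal D_bG_1)|\le-\partial_b\psi_b$ on its support. For $\varepsilon>0$, define

$$
S(b\mid\zeta)=\mathbf 1\{\delta(\zeta)>b\}+\varepsilon\,\frac{\psi_b(\zeta)+\mathcal D_bG_1(\zeta,b)}{f_0(\zeta)} .
$$

This function of $b$ is right-continuous and non-increasing on either side of $\delta(\zeta)$. The fraction is bounded, so for small $\varepsilon$ the jump at $b=\delta(\zeta)$ is downward for every $\zeta$. Moreover, $S=1$ for $b\le\delta-1$ and $S=0$ for $b\ge\delta+1$. Hence $S(\cdot\mid\zeta)$ is a survival function. Draw $\delta^*$ from it.

By (3), (7) and Lemma 1, identity (4) holds with $G=\varepsilon G_1$. Call its right side $H(b)$. This function is continuous, vanishes at $\pm\infty$, and satisfies $(\beta-b)H(b)\ge0$. An interval with endpoints $b_1\le\beta\le b_2$ therefore gains probability $H(b_1)-H(b_2)\ge0$. The gain is strict if one endpoint differs from $\beta$ and lies close to $\delta(\zeta_0)$. ∎

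Bayes rules with a regular first-order condition escape the theorem. Their level sets are zero sets of signed mixtures of the functions $e^{\mu'(u+\beta v)}$, and such mixtures have symmetric mixed Hessians.

## 3. Two-Stage Least Squares and Related Estimators

For 2SLS with symmetric $C$ and $\ell\ge4$, the twist is the only source of universal domination.

**Theorem 2 (Universal domination of 2SLS).**

1. *Let $\ell\ge4$, and suppose that $VC$ or $VD+C^2$ is not symmetric. Then a randomized estimator $\delta^*$ universally dominates $\hat\beta$, and*
$$
\mathrm P_{\beta,\mu}(\beta-s\le\delta^*\le\beta+t)>\mathrm P_{\beta,\mu}(\beta-s\le\hat\beta\le\beta+t)
$$
*for all $s,t\in(0,\infty)$, all $\beta$, and all $\mu\ne0$.*
2. *Let $\ell\ge1$. Suppose that $C$ is symmetric and that $V$ commutes with $C$ and $D$. Then any estimator satisfying (2) against $\hat\beta$ equals $\hat\beta$ almost surely.*

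*Thus, for $\ell\ge4$ and symmetric $C$, 2SLS is universally dominated if and only if $VC\ne CV$ or $VD\ne DV$.*

In part 1, risk falls strictly for every loss $L(|a-\beta|)\ge0$ with $L$ non-decreasing and non-constant on $(0,\infty)$, provided the risk of 2SLS is finite. For convex bowl-shaped losses, randomization is unnecessary: by Jensen's inequality, $\mathrm E[\delta^*\mid X,Y]$ does at least as well as $\delta^*$ for all of them.

*Proof.* Let $q_b=X'Y-bX'X=\|X\|^2(\hat\beta-b)$. Since $X=Vu+Cv$ and $Y=C'u+Dv$,

$$
q_b=u'(VC'-bV^2)u+u'(VD+C^2-2bVC)v+v'(C'D-bC'C)v .
\tag{8}
$$

*Part 1.* Let $N_b$ be the middle matrix in (8) minus its transpose. It is affine in $b$ and not identically zero, so it vanishes for at most one $b$. I show that whenever $N_b\ne0$, Theorem 1 applies at a point where $\hat\beta=b$.

Replacing $Y$ by $Y-bX$ translates both $\beta$ and $\hat\beta$ by $-b$. It replaces $VD+C^2$ by

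$$
VD+C^2-2bVC-b(VC'+CV)+2b^2V^2,
$$

whose last two terms are symmetric. So it suffices to treat $b=0$. Write $q=X'Y$ and $N=N_0\ne0$.

Regard $N$ as a bivector. At a point with $q=0$ and $X\ne0$, 2SLS is twisted exactly when the exterior product $N\wedge q_u\wedge q_v$ is non-zero. Suppose that this product vanishes at all such points. By continuity, it then vanishes whenever $X'Y=0$.

Each coordinate of the product is a quadratic form in $(X,Y)$. A quadratic form that vanishes whenever $X'Y=0$ must be of the form $X'MY$ with $MY$ parallel to $Y$ for all $Y$, so it is a multiple of $X'Y$. Next,

$$
\begin{pmatrix}q_u\\q_v\end{pmatrix}=\Sigma\begin{pmatrix}Y\\X\end{pmatrix}
$$

ranges over all of $\mathbb R^{2\ell}$. Since $N\ne0$ and $\ell\ge4$, at least one coordinate is a non-zero multiple of $X'Y$. Consequently, $X'Y=0$ whenever $q_u$ and $q_v$ are parallel.

Write $\Sigma^{-1}=\left(\begin{smallmatrix}B_1&B_2\\B_2'&B_3\end{smallmatrix}\right)$ and take $q_u=xw$, $q_v=yw$ for scalars $x,y$ and $w\in\mathbb R^\ell$. Then

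$$
(xB_1w+yB_2w)'(xB_2'w+yB_3w)=0 .
$$

Summing the coefficient of $xy$ over an orthonormal basis of vectors $w$ gives $\operatorname{tr}(B_1B_3+B_2^2)=0$. But

$$
2\operatorname{tr}(B_1B_3+B_2^2)=\operatorname{tr}\left[\begin{pmatrix}B_1&B_2\\B_2'&B_3\end{pmatrix}\begin{pmatrix}B_3&B_2'\\B_2&B_1\end{pmatrix}\right]>0,
$$

because both matrices are positive definite. This contradiction shows that a twisted point exists.

For every $b$ with $N_b\neq0$, Theorem 1 now provides an estimator for which the integral in (4) is positive on a neighborhood of $b$. Countably many of these neighborhoods cover $\{b:N_b\ne0\}$. Let $\delta^*$ select among the corresponding estimators at random, each with positive probability. Then $\mathrm P(\delta^*>b)-\mathrm P(\hat\beta>b)$ is continuous and has weakly the sign of $\beta-b$. It is non-zero for all $b\neq\beta$, with at most one exception. At least one of $\beta-s$ and $\beta+t$ is not exceptional, which proves part 1.

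*Part 2.* Let $\delta^*$ satisfy (2) against $\hat\beta$. Fix $b$ and set

$$
\Delta_b=\mathbf 1\{\delta^*>b\}-\mathbf 1\{\hat\beta>b\}.
$$

Since $\Delta_bq_b\le0$ and $q_b\ne0$ almost surely,

$$
\mathrm E_0[\Delta_bq_b]\le0,\quad\text{with equality only if }\Delta_b=0\text{ almost surely}.
\tag{9}
$$

Applying (2) to half-lines gives $(\beta-b)\,\mathrm E_0[\Delta_be^{\mu'(u+\beta v)}]\ge0$. As in Hirano and Porter (2015), I use continuity at $\mu=0$. Letting $\mu\to0$ with $\beta$ on either side of $b$ shows that $\mathrm E_0[\Delta_b]=0$. Averaging over $\pm\mu$ and expanding to second order then shows that

$$
(\beta-b)(M_0+\beta M_1+\beta^2M_2)
$$

is positive semidefinite for every $\beta$, where

$$
M_0=\mathrm E_0[\Delta_buu'],\qquad M_1=\mathrm E_0[\Delta_b(uv'+vu')],\qquad M_2=\mathrm E_0[\Delta_bvv'].
$$

Letting $\beta\to\pm\infty$ forces $M_2=0$. The sign change at $\beta=b$ forces $M_0=-bM_1$, with $M_1$ positive semidefinite. The middle matrix in (8) is symmetric by assumption, so

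$$
\begin{aligned}
2\,\mathrm E_0[\Delta_bq_b]
&=\operatorname{tr}\big[M_1(VD+C^2-4bVC+2b^2V^2)\big]\\
&=\operatorname{tr}\big[M_1\{V(D-2bC+b^2V)+(C-bV)^2\}\big].
\end{aligned}
$$

The matrix $D-2bC+b^2V$ is the variance of $Y-bX$, and it commutes with $V$. The matrix in braces is therefore positive definite, and $\mathrm E_0[\Delta_bq_b]\ge0$. By (9), $\Delta_b=0$ almost surely. Taking all rational $b$ completes the proof. ∎

The theorem also singles out one weighting of the instruments.

**Corollary 1 (Fixed weights).** *Let $\ell\ge4$, let $C$ be symmetric, and let $W$ be a fixed symmetric positive definite matrix. Then $X'WY/X'WX$ is universally dominated if and only if $VWC$ or $VWD$ is not symmetric. The choice $W\propto V^{-1}$ is never universally dominated, and for almost every such $\Sigma$ it is the only such choice.*

*Proof.* The first claim is Theorem 2 applied to $(W^{1/2}X,W^{1/2}Y)$. Both products are symmetric exactly when $V^{1/2}WV^{1/2}$ commutes with $V^{-1/2}CV^{-1/2}$ and $V^{-1/2}DV^{-1/2}$. For almost every $\Sigma$, the first of these two matrices has distinct eigenvalues, and the second has no zero entry in the corresponding eigenbasis. Only scalar matrices then commute with both. ∎

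The weight $V^{-1}$ gives the GMMf estimator, which Windmeijer (2025) studies for its connection to the robust first-stage $F$-statistic.

Neither first-stage shrinkage nor efficient two-step weighting removes the twist in general. To state this, I define three estimators.

- With its residual statistics held fixed, the shrinkage estimator of Spiess (2017) has the form $\hat\beta+\lambda(\hat\beta-\bar b)/\|X\|^2$ for constants $\lambda,\bar b$.
- Two-step GMM is $X'W(\hat\beta)Y/X'W(\hat\beta)X$, where $W(b)=\{D-b(C+C')+b^2V\}^{-1}$.
- LIML minimizes $\|Y-bX\|^2/(\Omega_{22}-2b\Omega_{12}+b^2\Omega_{11})$ for a fixed positive definite $\Omega$.

**Proposition 1 (Other estimators).** *Let $\ell\ge4$. The shrinkage estimator is universally dominated under the condition of Theorem 2, part 1. Two-step GMM and LIML are universally dominated for almost every $\Sigma$, and also for almost every $\Sigma$ with symmetric $C$.*

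*Proof.* Evaluated at $t\zeta$, the shrinkage estimator converges to $\hat\beta(\zeta)$ as $t\to\infty$, together with its derivatives in $\zeta$, wherever $X\ne0$. Being twisted is an open condition on the first two derivatives and is unaffected by rescaling $\zeta$. The first claim thus follows from Theorem 1 and the proof of Theorem 2. (The translation used there only changes $\bar b$.)

The other two estimators are smooth near $(X,Y)=(e,0)$, where $e=(1,\dots,1)'/\sqrt\ell$, and equal zero there. Their gradients are non-zero, since both take the value $b$ at $(e,be)$. For the equations $q=0$ of their zero level sets given below, the coordinates of $(q_{uv}-q_{uv}')\wedge q_u\wedge q_v$ at this point are rational functions of $\Sigma$. It therefore suffices to give one twisted example with symmetric $C$. Take $D$ diagonal with distinct entries and $C=\epsilon\mathbb I$ with $\epsilon>0$ small.

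For two-step GMM, take $q=X'W(\hat\beta)Y$. To second order around $(e,0)$,

$$
q=e'D^{-1}Y+(X-e)'D^{-1}Y+2\epsilon\,(e'Y)(e'D^{-2}Y).
$$

Hence $q_u=\epsilon D^{-1}e$, $q_v=e$, and

$$
q_{uv}=V+\epsilon^2D^{-1}+2\epsilon^2(ee'D^{-1}+D^{-2}ee'D).
$$

The twist of $q$ is $2\epsilon^2\,\Pi D^{-2}e\wedge\Pi De$. It is non-zero because $D^{-2}e,D^{-1}e,e,De$ are linearly independent by the Vandermonde determinant.

For LIML, the first-order condition at $b=0$ gives $q=X'Y-(\Omega_{12}/\Omega_{22})Y'Y$. Here $q_u=\epsilon e$, $q_v=De$, and the twist is $\Pi(VD-DV)\Pi$. The entries of $VD-DV$ are $V_{ij}(D_{jj}-D_{ii})$, so a suitable $V$ near $\mathbb I$ produces any small antisymmetric matrix. In particular, it can make the twist non-zero. ∎

## 4. The Homoscedastic Case

Under homoscedasticity, Theorem 2 rules out universal domination. One can still ask for an improvement under all symmetric bowl-shaped losses, that is, for

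$$
\mathrm P_{\beta,\mu}(|\delta^*-\beta|\le s)\ \ge\ \mathrm P_{\beta,\mu}(|\hat\beta-\beta|\le s)\qquad\text{for all }s>0 .
\tag{10}
$$

The answer depends on whether arbitrarily weak instruments are allowed.

**Theorem 3 (Symmetric losses under homoscedasticity).** *Let $\Sigma=\Omega\otimes\mathbb I_\ell$.*

1. *If (10) holds for all $\beta$ and all $\mu\ne0$, then $\delta^*=\hat\beta$ almost surely.*
2. *Let $\ell\ge2$ and $\kappa_0>0$. There is a non-randomized estimator that satisfies (10) for all $\beta$ and all $\|\mu\|^2\ge\kappa_0$. At each of these parameter values, the inequality is strict for all sufficiently large $s$.*

Part 1 also covers the model of Spiess (2017), in which $\Omega$ is unknown. For fixed $\Omega$, the residual coordinates in that model are just an independent random draw. Any estimator that changes the bias of 2SLS there must therefore do worse under some symmetric bowl-shaped loss at some parameter value.

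*Proof.* Rescale $X$, and replace $Y$ by a multiple of $Y-(\Omega_{12}/\Omega_{11})X$. This transforms $\beta$ and $\hat\beta$ by the same affine map. So I may assume that $\Sigma=\mathbb I$ and $\zeta=(X',Y')'$.

*Part 1.* Define $\Delta_b$ as before. Since $\hat\beta$ has no atoms, (10) implies

$$
\mathrm E_0\big[(\Delta_{b_1}-\Delta_{b_2})e^{\mu'(X+\beta Y)}\big]\ge0
\qquad\text{for }b_1<b_2,\quad\beta=\tfrac12(b_1+b_2).
$$

Letting $\mu\to0$ shows that $\mathrm E_0[\Delta_b]$ is non-increasing in $b$. It vanishes at $\pm\infty$, so it is zero. In particular, $\delta^*$ has no atoms. The functions

$$
m_0(b)=\mathrm E_0[\Delta_b\|X\|^2],\qquad m_1(b)=2\,\mathrm E_0[\Delta_bX'Y],\qquad m_2(b)=\mathrm E_0[\Delta_b\|Y\|^2]
$$

are thus continuous, and they vanish at $\pm\infty$. Averaging over $\pm\mu$, expanding to second order, and summing over coordinate directions gives

$$
\sum_{j=0}^2\beta^j\{m_j(b_1)-m_j(b_2)\}\ge0 .
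\tag{11}
$$

Divide by $\beta^2$. Letting $b_2\to\infty$ gives $m_2\ge0$, and letting $b_1\to-\infty$ gives $m_2\le0$. So $m_2=0$. Dividing by $\beta$ and letting $b_2\to\infty$ then gives $m_1\ge0$.

By (9), $0\le m_1(b)\le2b\,m_0(b)$. Continuity yields $m_0(0)=0$. Set $f(b)=m_0(b)+b\,m_1(b)$. Inequality (11) becomes

$$
f(b_2)-f(b_1)\le\tfrac12(b_2-b_1)\{m_1(b_1)+m_1(b_2)\}.
$$

Summing over ever finer partitions of the interval between $0$ and $b$ gives the second inequality in

$$
(\tfrac12+b^2)\,m_1(b)\ \le\ b\,f(b)\ \le\ |b|\,\Big|\int_0^bm_1\Big| .
$$

Hence $m_1(b)\le|\int_0^bm_1|$, and Gronwall's inequality gives $m_1=0$. The display then gives $b\,m_0(b)=0$. So (9) holds with equality for every $b$, which proves part 1.

*Part 2.* The estimator will depend only on $Q=(X'X,X'Y,Y'Y)$. At $\mu=0$, this statistic has the Wishart density, proportional to $(Q_1Q_3-Q_2^2)^{(\ell-3)/2}e^{-(Q_1+Q_3)/2}$. Averaging (3) over rotations shows that its likelihood ratio is $c(\beta,\mu)F(\kappa\Lambda)$, where

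$$
\kappa=\|\mu\|^2,\qquad\Lambda=\|X+\beta Y\|^2=Q_1+2\beta Q_2+\beta^2Q_3,
$$

and $F(z)=\mathrm E[\cosh(\sqrt z\,w_1)]$ for $w$ uniform on the unit sphere (compare Andrews, Moreira and Stock, 2006). The power series of $F$ has positive coefficients. For $z\ge0$, therefore, $F''$ is positive and increasing, and

$$
F'(z)\le F'(0)+zF''(z)\le(\text{const}+z)F''(z).
\tag{12}
$$

*Step 1: coordinates.* I modify 2SLS only beyond a large threshold $b_0$, which depends on $\ell$ and $\kappa_0$. For $b\ge b_0$, introduce coordinates $x\in\mathbb R^3$ by

$$
Q=(1,b,1+b^2)+x_1(1,b,0)+x_2(b^2,b^3,-1-2b^2)+x_3(-2b,1,0).
$$

Then $Q_2-bQ_1=(1+2b^2)x_3$, so $\{\hat\beta>b\}=\{x_3>0\}$. With $k=1+2b\beta$,

$$
\partial_1\Lambda=k,\qquad\partial_2\Lambda=-(\beta-b)(bk+\beta),\qquad\partial_3\Lambda=2(\beta-b).
\tag{13}
$$

On the cube $\max_i|x_i|\le b^{-5}$, the Gram matrix of $(X,Y-bX)$ is $\mathbb I_2+O(1/b)$. Hence, uniformly in $\beta$,

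$$
\Lambda=(1+O(1/b))\,\{(1+b\beta)^2+\beta^2\}.
\tag{14}
$$

Let $p_b$ be the density of $x$ at $\mu=0$. On the cube, $e^{b^2/2}p_b$ is bounded below by a positive constant, and its derivatives in $(x,b)$ are bounded by powers of $b$.

*Step 2: the estimator.* Let $G\ge0$ be a non-zero smooth function with compact support in $(-1,1)^2$. Let $\rho$ be smooth and non-decreasing, zero exactly on $(-\infty,0]$, and one on $[1,\infty)$. Set

$$
G_b(x_1,x_2)=\rho(b-b_0)\,e^{-2b^2}\,G(b^5x_1,b^5x_2).
$$

For $t\in[0,1]$, define $h_t(x_1,x_2)$ by

$$
\int_0^{h_t}p_b\,dx_3=t\,\partial_1\partial_2G_b,
$$

with $h_t=0$ outside the support of $G_b$ and for $b\le b_0$. After multiplication by $e^{b^2/2}$, the right side and its derivatives are bounded by powers of $b$ times $e^{-3b^2/2}$. For large $b_0$, the solution therefore exists within the cube. Implicit differentiation shows that $h_t$ and its derivatives of order at most two in $(x_1,x_2,b)$ are $O(e^{-b^2})$.

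For fixed $Q$, consider $Q_2-bQ_1-(1+2b^2)h_1$ as a function of $b\ge0$. Its derivative is negative at every zero. Indeed, either $h_1$ vanishes nearby, or $Q$ lies in the cube, where $Q_1\ge\frac12$ and the derivative of the correction is exponentially small. The function equals $Q_2$ at $b=0$ and tends to $-\infty$. So it has exactly one zero if $Q_2\ge0$, and none otherwise.

Let $\delta^*$ be this zero, and extend it by $\delta^*(X,-Y)=-\delta^*(X,Y)$. Then $\{\delta^*>b\}=\{x_3>h_1\}$ for $b\ge b_0$, while $\{\delta^*>b\}=\{\hat\beta>b\}$ for $|b|\le b_0$. All level sets of $\delta^*$ are null.

*Step 3: the gain at one endpoint.* Let $H(b)=\mathrm P_{\beta,\mu}(\delta^*>b)-\mathrm P_{\beta,\mu}(\hat\beta>b)$. For $b>b_0$, substitute $x_3=h_t$, integrate by parts in $x_1$ and $x_2$, and use (13):

$$
\begin{aligned}
\frac{H(b)}{c(\beta,\mu)}
&=-\int_0^1\!\!\int F(\kappa\Lambda)\big|_{x_3=h_t}\,\partial_1\partial_2G_b\;dx_1dx_2\,dt\\
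&=(\beta-b)\,\kappa^2\int_0^1\!\!\int G_b\,F''(\kappa\Lambda)\,R\;dx_1dx_2\,dt,
\end{aligned}
$$

where, still at $x_3=h_t$,

$$
R=\{k+2(\beta-b)\partial_1h_t\}\{bk+\beta-2\partial_2h_t\}-\frac{2F'(\kappa\Lambda)}{\kappa F''(\kappa\Lambda)}\,\partial_1\partial_2h_t .
$$

By (12), (14) and $\kappa\ge\kappa_0$, a large $b_0$ ensures that

$$
|R-bk^2-\beta k|\le(1+\beta^2)/b^2 .
$$

There are two cases.

- If $|k|\ge\frac12$, then $|\beta|\le3|k|/(2b)$ and $1+\beta^2\le5k^2$. Hence $R\ge bk^2/2$.
- If $|k|<\frac12$, then $\frac14<-b\beta<\frac34$. Hence $R\ge-1/b$.

*Step 4: both endpoints.* Let $\Gamma_\beta(b)=\operatorname{sign}(\beta-b)H(b)$. The gain in (10) is $\Gamma_\beta(\beta-s)+\Gamma_\beta(\beta+s)$. By symmetry, $\Gamma_\beta(b)=\Gamma_{-\beta}(-b)$. An endpoint with $|b|\le b_0$ contributes zero, and one with $|b|>b_0$ and $|k|\ge\frac12$ contributes a positive amount.

Up to symmetry, it remains to treat an endpoint $b>b_0$ with $\frac14<-b\beta<\frac34$. The other endpoint is then $-\tilde b$, where $\tilde b=b+2|\beta|\le b+2/b$.

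For the pair $(\beta,b)$ we have $R\ge-1/b$, and $\Lambda\le1$ by (14). For the mirrored pair $(-\beta,\tilde b)$ we have $k>\frac32$, so $R\ge b$, and $\Lambda\ge1$ by (14). Since $F''$ is increasing, the total gain is at least

$$
c(\beta,\mu)\,s\,\kappa^2F''(\kappa)\left(b\int G_{\tilde b}-\frac1b\int G_b\right).
$$

Finally,

$$
\int G_{\tilde b}\Big/\int G_b\ \ge\ (b/\tilde b)^{10}e^{-2(\tilde b^2-b^2)},
$$

which is bounded below by a positive constant that does not depend on $b_0$. For large $b_0$ the gain is therefore positive. So (10) holds, and it is strict whenever $|\beta|+s>b_0$. ∎

## Conclusion

In the Normal model with known covariance and at least four instruments, the inadmissibility of 2SLS generically does not depend on the choice of a bowl-shaped loss. The same is true of its shrinkage variant, two-step GMM, and LIML. For symmetric cross-covariance, the exceptions for 2SLS are exactly the commuting covariance structures. These include homoscedasticity, where even an improvement for all symmetric losses requires ruling out some parameter values.

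The constructions establish the sign of the improvement but not its size. They are small perturbations, and I do not propose them for applied use. I leave open whether non-commuting blocks imply universal domination with two or three instruments, and whether randomization can be avoided in Theorem 1 for non-convex losses.
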